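\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{cite}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\va}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\textbf{Optimal Condition Numbers for Dimension Reduction of Manifolds by Isometric Embeddings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for random projections of a manifold, and the bounds for neural networks derived from them, depend on the condition number, which is the reciprocal of the reach. Cai, Li, Sun and Wang argued from Nash's embedding theorem that this quantity hardly depends on the ambient dimension. We determine the dependence. A closed $k$-dimensional manifold of bounded geometry and volume $V$ embeds isometrically in $\R^n$ with condition number $O(V^{1/(n-k)})$ for every $n\ge k(3k+11)/2$, with a constant independent of $n$. For $k\ge2$ we give examples on which this is optimal for all such $n$ at once. They are well conditioned in dimension $\log V$, and their condition number in any fixed dimension is a power of $V$. More generally, we find the optimal condition number of each individual manifold up to a constant factor. For almost isometric embeddings the same results hold for all $n\ge 2k+1$, which removes the logarithmic loss from the Gromov--Guth--Whitney embedding theorem.
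\end{abstract}

\section{Introduction}

High-dimensional data are often modelled as points of a $k$-dimensional submanifold $\M\subset\R^d$ with $k\ll d$. Most quantitative results in this model involve the volume $V$ of $\M$ and its condition number $1/\tau$, where $\tau$ is the largest radius of an embedded tubular neighborhood \cite{NSW}. Baraniuk-Wakin \cite{BW} showed that a random projection nearly preserves the distances between points of $\M$ once its rank is logarithmic in these parameters and in $d$. The dependence on $d$ was later removed; see Eftekhari-Wakin \cite{EW}. Cai-Li-Sun-Wang \cite{CLSW} used such projections to bound the size of ReLU networks that approximate Lipschitz functions on $\M$.

The volume is intrinsic, but the condition number is not. In \cite[Remark 3.4]{CLSW} it is argued that its dependence on $d$ is nevertheless very weak: by Nash's theorem \cite{Nash56}, $\M$ embeds isometrically in dimension
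\[
n_k:=k(3k+11)/2,
\]
and the condition number in $\R^d$ is then identified with the one in $\R^{n_k}$. This is correct if $\M$ already lies in a subspace of dimension $n_k$. In general, however, Nash's theorem produces a different submanifold and gives no bound on its condition number. This raises the question of how well conditioned an isometric embedding in a prescribed dimension can be.

Several partial answers are known. Verma \cite{Verma} combined random projections with Nash's spirals to nearly preserve path lengths in a dimension logarithmic in $V/\tau^k$. Petrunin \cite{Petrunin}, using a theorem of Krauthgamer-Lee \cite{KL}, showed that a complete manifold of bounded geometry embeds isometrically with positive reach in a Euclidean space of sufficiently large dimension exactly when it has uniformly polynomial growth. In a prescribed dimension $n\ge2k+1$, Gromov-Guth \cite{GG} embedded $k$-complexes of bounded degree with $V$ simplices, with unit thickness, in a ball of radius $V^{1/(n-k)}$ times a power of $\log V$; see also Portnoy \cite{Portnoy}. Manin-Weinberger \cite[Appendix]{CDMW} proved the version for smooth manifolds, which they called the Gromov--Guth--Whitney theorem. These last results have the right exponent, but they lose logarithmic factors and their embeddings are not isometric.

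In this paper, we answer the question up to a constant factor. Let $\mu$ be the Riemannian measure, and define the \emph{crowding number}
\begin{equation}\label{eq:Gamma}
\Gamma_n(\M):=\inf_{\substack{F:\M\to\R^n\\ \Lip(F)\le1}}\ \sup_{y\in\R^n}\ \mu\big(F^{-1}B(y,1)\big)\ \le\ V.
\end{equation}
The maps $F$ need not be smooth or injective, so this is a coarse quantity, similar to the bandwidth of a graph. Let $\kappa_n(\M)$ be the infimum of the condition numbers of smooth isometric embeddings in $\R^n$. For manifolds of bounded geometry and all $n\ge n_k$, we prove that
\begin{equation}\label{eq:main}
1+\kappa_n(\M)\ \asymp\ \Gamma_n(\M)^{\frac1{n-k}},
\end{equation}
with constants independent of $n$ and $V$. If a small distortion of lengths is allowed, this holds for all $n\ge2k+1$, and it applies to every closed submanifold of $\R^d$ with condition number at most $1$. Up to a power of $\log V$, the right side of \eqref{eq:main} can be read off from the volumes of geodesic balls.

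For manifolds with a uniform spectral gap, the right side is of order $V^{1/(n-k)}$. Thus there are surfaces with bounded condition number in dimension $\lceil\log V\rceil$ whose best condition number in Nash's dimension $n_2=17$ is of order $V^{1/15}$. In particular, the logarithmic dimension used in \cite{BW,CLSW} cannot be lowered by any map, linear or not, that roughly preserves path lengths and the condition number.

The main work is the upper bound, which has two steps. We first spread $\M$ evenly by random displacements at all dyadic scales. The displacement of each point is exactly uniform in a cube, so the density does not increase in expectation, and the Lov\'asz local lemma makes the remaining losses summable. Random placement followed by general position is the strategy of \cite{GG}, and iterating the local lemma over scales goes back to the work of Leighton-Maggs-Rao \cite{LMR} on packet routing. We then make the map isometric by the methods of Nash \cite{Nash54,Nash56} and G\"unther \cite{Gunther}, and separate its sheets by a random perturbation orthogonal to the osculating spaces. Such a perturbation changes the metric only to second order, so the metric can be restored without losing the separation.

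Section \ref{sec:pre} collects definitions and known tools. Section \ref{sec:main} states the main theorems and derives them from the two steps above, which are carried out in Sections \ref{sec:spread} and \ref{sec:nash}. The examples are given in Section \ref{sec:ex}.

\section{Condition Numbers and Bounded Geometry}\label{sec:pre}

Throughout, $(\M,g)$ is a closed connected smooth Riemannian manifold of dimension $k$ and volume $V$, with geodesic distance $d_\M$. Geodesic balls are open and Euclidean balls are closed. Lipschitz constants of maps on $\M$ refer to $d_\M$.

\subsection{The Condition Number}

For a smooth map $u:\M\to\R^n$, let $du^2$ be the tensor $\partial_iu\cdot\partial_ju$. We call $u$ \emph{$\va$-isometric} if $(1-\va)g\le du^2\le(1+\va)g$, and \emph{isometric} if $du^2=g$. If $u$ is an embedding, $\kappa(u)$ denotes the condition number of $u(\M)$. Let $\kappa_n^\va(\M)$ be the infimum of $\kappa(u)$ over smooth $\va$-isometric embeddings in $\R^n$, so that $\kappa_n=\kappa_n^0$.

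\begin{thm}[Theorem 4.18 in \cite{Federer} and Proposition 6.3 in \cite{NSW}]\label{thm:reach}
Let $\Sigma\subset\R^n$ be a compact smooth submanifold without boundary, with condition number $1/\tau$. Then
\begin{equation}\label{eq:federer}
\tau=\inf_{x,y\in\Sigma,\ x\ne y}\frac{|y-x|^2}{2\dist(y-x,T_x\Sigma)}.
\end{equation}
Moreover, $d_\Sigma(x,y)\le2|x-y|$ whenever $x,y\in\Sigma$ and $|x-y|\le\tau/2$.
\end{thm}

\begin{lem}\label{lem:criterion}
Let $u$ be $\frac12$-isometric with $|\nabla^2u|\le K$, and let $0<\ell\le1/(2K)$. Suppose that $|u(x)-u(x')|\ge\sigma>0$ whenever $d_\M(x,x')\ge\ell$. Then $u$ is an embedding and $\kappa(u)\le\max\{16K,2/\sigma\}$.
\end{lem}
\begin{proof}
If $0<t=d_\M(x,x')<\ell$, Taylor's formula along a minimizing geodesic gives $u(x')-u(x)=t\,du(e)+R$, where $e$ is a unit vector and $|R|\le Kt^2/2\le t/4$. Hence $|u(x')-u(x)|\ge t/4$, and the quotient in \eqref{eq:federer} is at least $1/(16K)$. If $t\ge\ell$, the quotient is at least $\sigma/2$.
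\end{proof}

\subsection{Manifolds of Bounded Geometry}

Fix positive numbers $\mathbf b=(b_0,b_1,\ldots)$. We say that $\M$ has \emph{bounded geometry} if its injectivity radius is at least $1/b_0$ and its curvature tensor satisfies $|\nabla^j\mathrm{Rm}|\le b_j$ for all $j$. These bounds remain true when $g$ is multiplied by a constant larger than $1$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $k$, $\mathbf b$ and the parameters fixed in the statement at hand. \emph{They never depend on $n$ or on the individual manifold.} The same convention applies to the word ``constant''.

There is a constant $r_0\le1$ such that, in normal coordinates on any ball of radius $r_0$, the matrix $(g_{ij})$ lies between $\frac12I$ and $2I$ and each of its derivatives is bounded by a constant \cite{Eichhorn}. Also,
\begin{equation}\label{eq:vol}
c\rho^k\le\mu(B(x,\rho))\le C\rho^k\qquad(0<\rho\le10).
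\end{equation}
In particular, $\Gamma_n(\M)\ge c$. For $0<\rho\le1$, let $\mathcal N_\rho$ be a maximal $\rho$-separated subset of $\M$. The balls $B(a,\rho)$, $a\in\mathcal N_\rho$, cover $\M$, and each ball $B(a,3\rho)$ meets at most $C$ other such balls. When $\rho\le r_0/4$, the \emph{smooth cutoffs at scale $\rho$} are functions $\psi_a:\M\to[0,1]$ equal to $1$ on $B(a,\rho)$ and to $0$ outside $B(a,2\rho)$, with $|\nabla^j\psi_a|\le C_j\rho^{-j}$.

We write $\|\cdot\|_r$ for the H\"older norm $C^{r,1/2}$, taken as a supremum over normal charts of radius $r_0$. Vectors in $\R^n$ are measured in the Euclidean norm and linear maps in the operator norm, so product estimates do not depend on $n$. A map or tensor is \emph{controlled} if, for each $r$, its norm $\|\cdot\|_r$ is bounded by a constant.

The bounds on the derivatives of the curvature can be arranged by a small change of the metric. In the next statement the curvature bounds come from \cite{BMR} and the injectivity radius bound from \cite{CGT}.

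\begin{thm}[\cite{BMR,CGT}]\label{thm:smooth}
For each $0<\va<1$ there is $\mathbf b=\mathbf b(k,\va)$ with the following property. If $(\M,g)$ has sectional curvatures in $[-2,2]$ and injectivity radius at least $1$, then some metric $g'$ with $(1-\va)g\le g'\le(1+\va)g$ has bounded geometry with bounds $\mathbf b$.
\end{thm}

\subsection{Counting and Probabilistic Tools}

A ball of radius $R$ in $\R^n$ is covered by $(1+2R/r)^n$ balls of radius $r$. If $R\ge r$, it meets at most $(10R/r)^n$ cells of a cubical grid whose cells have diameter $r$. The latter holds because the unit ball $B^n$ has volume $|B^n|\le(5/\sqrt n)^n$.

We use two facts about finitely many independent random variables.
\begin{itemize}
\item \emph{The local lemma} \cite[Corollary 5.1.2]{AS}. Suppose each of finitely many events has probability at most $p$ and shares variables with at most $T$ events, itself included. If $epT\le1$, then with positive probability none of them occurs.
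\item \emph{McDiarmid's inequality} \cite{McDiarmid}. If changing the $a$-th variable changes $Z$ by at most $c_a$, then $\mathbb P(Z\ge\mathbb EZ+t)\le\exp(-2t^2/\sum_ac_a^2)$ for $t>0$.
\end{itemize}

\section{Optimal Condition Numbers in a Prescribed Dimension}\label{sec:main}

\subsection{Two Steps Towards an Embedding}

The first proposition finds a scale $\delta$ at which the image of $\M$ has only $C^n$ sheets in each ball.

\begin{prop}\label{prop:spread}
Let $\M$ have bounded geometry, $n\ge2k+1$ and $\Gamma\ge1$. Let $F:\M\to\R^n$ be $1$-Lipschitz with $\mu(F^{-1}B(y,1))\le\Gamma$ for all $y$. Then there are $\delta\in[\Gamma^{-1/(n-k)},1]$ and $G:\M\to\R^n$ such that
\[
\Lip(G)\le C,\qquad|G-F|\le2,\qquad\mu\big(G^{-1}B(y,\delta)\big)\le C^n\delta^k\quad\mbox{for all }y.
\]
\end{prop}

The second one turns such a map, at unit scale, into a well conditioned embedding.

\begin{prop}\label{prop:unit}
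Let $\M$ have bounded geometry. Assume either that $\va=0$ and $n\ge n_k$, or that $0<\va\le\frac12$ and $n\ge2k+1$. Let $K\ge1$, and let $G:\M\to\R^n$ be $K$-Lipschitz with $\mu(G^{-1}B(y,1))\le K^n$ for all $y$. Then there are $\eta_0\in(0,1]$ and a smooth $\va$-isometric embedding $u:\M\to\R^n$ with
\[
\kappa(u)\le C\qquad\mbox{and}\qquad|u-\eta_0G|\le C,
\]
where $C$ depends only on $k,\mathbf b,K$ and $\va$.
\end{prop}

\subsection{Isometric Embeddings}

\begin{thm}\label{thm:main}
Let $\M$ have bounded geometry and let $n\ge k(3k+11)/2$. Then
\[
c\,\Gamma_n(\M)^{\frac1{n-k}}\le1+\kappa_n(\M)\le C\,\Gamma_n(\M)^{\frac1{n-k}}\le C\,V^{\frac1{n-k}}.
\]
Moreover, $\M$ has a smooth isometric embedding $u$ in the unit ball of $\R^n$ with $\kappa(u)\le CV^{1/(n-k)}$, and every isometric embedding in that ball satisfies $1+\kappa(u)\ge cV^{1/(n-k)}$. The constants depend only on $k$ and $\mathbf b$.
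\end{thm}

\begin{rem}
The term $1$ reflects the unit of length fixed by the geometry bounds. A large round sphere has condition number close to $0$, whereas $\Gamma_n\ge c$ always.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the lower bounds, let $u$ be any $\frac12$-isometric embedding in $\R^n$ with $n\ge2k+1$, and put $\rho=1/(1+\kappa(u))$. By Theorem \ref{thm:reach}, the preimage of a ball of radius $\rho/4$ has geodesic diameter at most $\sqrt2\rho$, and hence measure at most $C\rho^k$. A ball of radius $2$ is covered by $(17/\rho)^n$ such balls. Therefore
\begin{equation}\label{eq:lower}
\mu\big(u^{-1}B(y,2)\big)\le C^n(1+\kappa(u))^{n-k}\qquad\mbox{for all }y.
\end{equation}
Since $u/2$ is $1$-Lipschitz, the right side is at least $\Gamma_n(\M)$. If $u(\M)$ lies in the unit ball, it is at least $V$. As $n/(n-k)\le2$, both lower bounds follow.

For the upper bound, put $\Gamma=\max\{1,2\Gamma_n(\M)\}\le C\Gamma_n(\M)$, choose $F$ by \eqref{eq:Gamma}, and let $\delta,G$ be given by Proposition \ref{prop:spread}. The metric $\delta^{-2}g$ has bounded geometry with the same bounds. For this metric, $G/\delta$ satisfies the hypotheses of Proposition \ref{prop:unit} with a constant $K$. Let $\hat u$ be the resulting embedding. Then $u=\delta\hat u$ is isometric for $g$, and
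\[
\kappa(u)\le C/\delta\le C\,\Gamma^{\frac1{n-k}}.
\]

If we take $F=0$ and $\Gamma=\max\{1,V\}$ instead, then $|u|\le2+C\delta\le C_0$ for a constant $C_0\ge1$. Applying this to the metric $C_0^2g$ and dividing the embedding by $C_0$ gives the embedding in the unit ball.
\end{proof}

\subsection{Almost Isometric Embeddings}

A small distortion allows us to lower the dimension to $2k+1$ and to drop the bounds on the derivatives of the curvature.

\begin{thm}\label{thm:almost}
Let $\M$ have sectional curvatures in $[-2,2]$ and injectivity radius at least $1$. Let $0<\va\le\frac12$ and $n\ge2k+1$. Then all the conclusions of Theorem \ref{thm:main} hold for $\kappa_n^\va$ and for $\va$-isometric embeddings, with constants depending only on $k$ and $\va$.

In particular, a closed submanifold of $\R^d$ with volume $V$ and condition number $1/\tau$ has an $\va$-isometric embedding in $\R^n$ with condition number at most
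\[
\frac{C(k,\va)}{\tau}\Big(\frac V{\tau^k}\Big)^{\frac1{n-k}}.
\]
\end{thm}
\begin{proof}
The proof of \eqref{eq:lower} used only the upper bound in \eqref{eq:vol}, which follows from the curvature assumption. For the upper bounds, take $g'$ from Theorem \ref{thm:smooth} with $\va/3$ in place of $\va$. If $F$ is $1$-Lipschitz for $g$, then $F/2$ is $1$-Lipschitz for $g'$, so $\Gamma_n(\M,g')\le C^n\Gamma_n(\M,g)$. Now repeat the proof of Theorem \ref{thm:main} for $g'$, using Proposition \ref{prop:unit} with distortion $\va/3$. The resulting embeddings are $\va$-isometric for $g$.

For the last statement, rescale so that $\tau=1$. The sectional curvatures then lie in $[-2,1]$ and the injectivity radius is at least $\pi$, by \cite[Proposition A.1]{Aamari}.
\end{proof}

\begin{rem}
After rescaling, Theorem \ref{thm:almost} gives an embedding with reach at least $1$ in a ball of radius $CV^{1/(n-k)}$. This is the Gromov--Guth--Whitney theorem without its logarithmic factor.
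\end{rem}

\begin{rem}
Our maps are nonlinear, and they preserve geodesic distances rather than the Euclidean distances of $\R^d$. The condition number controls the cost of this in an argument like that of \cite{CLSW}, where a function $f$ is transported to the image and then extended to $\R^n$. Indeed, by Theorem \ref{thm:reach}, $f\circ u^{-1}$ is Lipschitz for the Euclidean distance with constant at most $\max\{3\Lip(f),\,2\kappa(u)(\max f-\min f)\}$.
\end{rem}

\subsection{Crowding and Volume Growth}

The crowding number can be estimated by the explicit quantity
\[
\gamma_n(\M):=\sup_{x\in\M,\ R\ge1}\frac{\mu(B(x,R))}{R^n}.
\]
The following is an analogue of the comparison between bandwidth and local density for graphs, due to Feige \cite{Feige} and, for grids, to Vempala \cite{Vempala}. We prove it in Section \ref{sec:large} by the method used for Proposition \ref{prop:spread}.

\begin{thm}\label{thm:growth}
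If $\M$ has bounded geometry and $n\ge2k+1$, then
\[
c\,\gamma_n(\M)^{\frac1{n-k}}\le\Gamma_n(\M)^{\frac1{n-k}}\le C\log^7(2+V)\,\gamma_n(\M)^{\frac1{n-k}}.
\]
\end{thm}

\section{Spreading a Manifold by Random Displacements}\label{sec:spread}

All cubes in this section are closed and parallel to the axes. We say that $G:\M\to\R^n$ has \emph{density at most $\lambda$ at scale $\delta$} if $\mu(G^{-1}Q)\le\lambda\delta^n$ for every cube $Q$ of diameter $\delta$.

\subsection{Halving the Scale}

\begin{lem}\label{lem:step}
Let $\psi_a:\M\to[0,1]$ be finitely many $\rho^{-1}$-Lipschitz functions with $\max_a\psi_a\equiv1$. Suppose that the sets $B_a=\{\psi_a>0\}$ have measure at most $W$ and diameter at most $D$, and that each point lies in at most $\beta$ of them. Let $G$ be $L$-Lipschitz with density at most $\lambda$ at scale $\delta$. Let $0<\theta\le1$, and assume
\begin{equation}\label{eq:stepcond}
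\theta^2\lambda\delta^n\ge C_*^n\,\beta W\log\frac{2+LD/\delta}{\theta},
\end{equation}
where $C_*$ is a large absolute constant. Then there is a map $G'$ of density at most $(1+\theta)^{n+1}\lambda$ at scale $\delta/2$, with $|G'-G|\le\delta$ and $\Lip(G')\le L+4\beta\delta/\rho$.
\end{lem}
\begin{proof}
Let $\zeta_a$ be independent and uniform in $[0,1]^n$. Put $G'=G+\xi$, where
\[
\xi_i(x)=\frac{2\delta}{\sqrt n}\,\dist\Big(\sum_a\psi_a(x)\zeta_{a,i},\ \Z\Big),\qquad i=1,\ldots,n.
\]
We always have $|\xi|\le\delta$ and $\Lip(\xi)\le4\beta\delta/\rho$. For each $x$, some $\psi_a(x)$ equals $1$, so $\sum_a\psi_a(x)\zeta_a$ is uniform modulo $\Z^n$. Hence $\xi(x)$ is uniform in the cube $Q_0=[0,\delta/\sqrt n]^n$, whatever $x$ is.

A \emph{test cube} is a cube of diameter $(1+\theta)\delta/2$ whose lowest corner lies in $\frac{\theta\delta}{2\sqrt n}\Z^n$. Every cube of diameter $\delta/2$ lies in a test cube. For a test cube $Q$, let $Z_Q=\mu(G'^{-1}Q)$. Only finitely many of these variables can be nonzero. By Fubini's theorem,
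\[
\mathbb EZ_Q=\frac1{|Q_0|}\int_Q\mu\big(G^{-1}(z-Q_0)\big)\,dz\le(1+\theta)^n\lambda(\delta/2)^n.
\]
Call $Q$ bad if $Z_Q>(1+\theta)^{n+1}\lambda(\delta/2)^n$. It suffices to show that, with positive probability, no test cube is bad.

Only the points of $S_Q=G^{-1}(Q-Q_0)$ contribute to $Z_Q$. Since $Q-Q_0$ is a cube of diameter at most $2\delta$, we have $\mu(S_Q)\le2^n\lambda\delta^n$. Changing $\zeta_a$ changes $Z_Q$ by at most $c_a=\mu(S_Q\cap B_a)$, and
\[
\sum_ac_a^2\le W\beta\,\mu(S_Q)\le2^n\beta W\lambda\delta^n.
\]
McDiarmid's inequality with $t=\theta\lambda(\delta/2)^n$ gives
\[
\mathbb P(Q\mbox{ is bad})\le p:=\exp\Big(-\frac{2\theta^2\lambda\delta^n}{8^n\beta W}\Big).
\]
The variable $Z_Q$ depends only on those $\zeta_a$ for which $B_a$ meets $S_Q$. If two test cubes share such a variable, their lowest corners are at most $LD+4\delta$ apart. Each event therefore shares variables with at most $T=(40(2+LD/\delta)/\theta)^n$ events. Condition \eqref{eq:stepcond} gives $epT\le1$, and the local lemma applies.
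\end{proof}

\subsection{Small Scales}

\begin{proof}[Proof of Proposition \ref{prop:spread}]
Put $s=\Gamma^{-1/(n-k)}\le1$. For the integers $j\ge0$ with $\delta_j:=2^{-j}\ge s$, define
\[
\theta_j=\max\big\{\delta_j,\ (s/\delta_j)^{1/(k+3)}\big\}\le1,\qquad\rho_j=\delta_j/\theta_j\le1.
\]
Both terms in the maximum form geometric sequences bounded by $1$, so
\begin{equation}\label{eq:sum}
\sum_j\theta_j\le C.
\end{equation}
Let $\lambda_0=\Gamma$ and $\lambda_{j+1}=(1+\theta_j)^{n+1}\lambda_j$. By \eqref{eq:sum}, $\Gamma\le\lambda_j\le C^n\Gamma$.

The map $G_0=F$ has density at most $\lambda_0$ at scale $1$. Given $G_j$ of density at most $\lambda_j$ at scale $\delta_j$, we obtain $G_{j+1}$ from Lemma \ref{lem:step}, with $\theta=\theta_j$, $\rho=\rho_j$ and
\[
\psi_a=\min\big\{1,(2-d_\M(a,\cdot)/\rho_j)_+\big\},\qquad a\in\mathcal N_{\rho_j}.
\]
Here $\beta\le C$, $W\le C\rho_j^k$ and $D=4\rho_j$. The step increases the Lipschitz constant by at most $C\theta_j$. By \eqref{eq:sum}, all the maps produced are $C$-Lipschitz, however many steps are taken. The right side of \eqref{eq:stepcond} is thus at most $C^n\delta_j^k\theta_j^{-k-1}$, and the step is possible if $\theta_j^{k+3}\lambda_j\delta_j^{n-k}\ge C^n$. Now
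\[
\theta_j^{k+3}\lambda_j\delta_j^{n-k}\ge(\delta_j/s)^{n-k-1}\ge(\delta_j/s)^{n/3},
\]
because $n\ge2k+1$. So there is a constant $t_0\ge2$ such that the step is possible whenever $\delta_j\ge t_0s$.

Stop at the first $j$ with $\delta_j<t_0s$, and put $\delta=\delta_j$ and $G=G_j$. Then $s\le\delta\le1$ and $|G-F|\le\sum_i\delta_i\le2$. A ball of radius $\delta$ is covered by $10^n$ cubes of diameter $\delta$. Its preimage therefore has measure at most
\[
C^n\Gamma\delta^n=C^n(\delta/s)^{n-k}\delta^k\le(Ct_0)^n\delta^k.\qedhere
\]
\end{proof}

\subsection{Large Scales}\label{sec:large}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
A $1$-Lipschitz map sends $B(x,R)$ into a ball of radius $R$, which is covered by $(3R)^n$ unit balls when $R\ge1$. Hence $\gamma_n\le3^n\Gamma_n$, which gives the lower bound.

For the upper bound, put $J=\lceil\log_2(2+V)\rceil$. We first construct cutoffs at any scale $\rho\ge1$ by the standard ball growing argument; see \cite{AP}. We split $\mathcal N_1$, which has at most $CV$ points, into clusters in several rounds. A round starts with the set $Y$ of points that are not yet in a cluster. While $Y$ is nonempty, pick $x\in Y$, put $Y_i=\{y\in Y:d_\M(x,y)\le4\rho i\}$, and take the least $i\ge0$ with $|Y_{i+1}|\le2|Y_i|$. Make $Y_i$ a cluster and delete $Y_{i+1}$ from $Y$.

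We always have $i\le CJ$. The clusters of one round are more than $4\rho$ apart, and they contain at least half of the points with which the round started. So there are at most $CJ$ rounds. To each cluster $A$ we attach the function $\min\{1,(2-\dist(\cdot,A)/\rho)_+\}$. These functions satisfy the hypotheses of Lemma \ref{lem:step} with
\[
\beta\le CJ,\qquad D=CJ\rho,\qquad W=\gamma_n(2D)^n.
\]

Put $\lambda=C_1^nJ^{3n+4}\gamma_n$, with $C_1$ a large constant. Then $\lambda\ge1$, so the constant map has density at most $\lambda$ at scale $2^J$. Apply Lemma \ref{lem:step} successively for $\delta=2^J,\ldots,4,2$, with $\theta=1/J$ and $\rho=J^2\delta$. Each step adds at most $C/J$ to the Lipschitz constant, which therefore stays bounded. The right side of \eqref{eq:stepcond} is at most $C^nJ^{3n+2}\gamma_n\delta^n$, so the condition holds if $C_1$ is large enough. We end with a $C$-Lipschitz map of density at most $e^{n+1}\lambda$ at scale $1$. Dividing this map by a constant gives
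\[
\Gamma_n\le C^nJ^{3n+4}\gamma_n.
\]
Finally, $(3n+4)/(n-k)\le7$ for $n\ge2k+1$.
\end{proof}

\section{Isometric Embeddings at Unit Scale}\label{sec:nash}

In this section $\M$ has bounded geometry and $q=k(k+3)/2$, so that $n_k=3q+k$. The first two subsections follow G\"unther \cite{Gunther} and Nash \cite{Nash54,Nash56}; Nash's construction is also used under bounded geometry in \cite{Petrunin}. We give the proofs because we need the dimension $n_k$ together with constants independent of $V$ and $n$.

\subsection{Correcting the Metric}

For a smooth map $u:\M\to\R^n$, define
\[
L_u(x):\R^n\to T_x^*\M\oplus\operatorname{Sym}^2T_x^*\M,\qquad e\mapsto(e\cdot du,\ e\cdot\nabla^2u).
\]
The target has dimension $q$. We call $u$ \emph{$K$-free} if $L_uL_u^*\ge K^{-1}I$ everywhere, and \emph{uniformly free} if this holds with a constant $K$. Uniform freeness persists under perturbations whose first two derivatives are bounded by a small constant.

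For a $1$-form $X$, write $(\mathcal DX)_{ij}=\nabla_iX_j+\nabla_jX_i$. The product rule gives
\begin{equation}\label{eq:expand}
d(u+v)^2=du^2+\mathcal D(v\cdot du)-2v\cdot\nabla^2u+dv^2.
\end{equation}

\begin{lem}\label{lem:gunther}
Fix an integer $r\ge2$ and $K\ge1$. Let $u:\M\to\R^n$ be smooth and $K$-free with $\|du\|_{r+1}\le K$. If $h$ is a smooth symmetric $2$-tensor with $\|h\|_r\le c$, then there is a smooth $v:\M\to\R^n$ with
\[
d(u+v)^2=du^2+h\qquad\mbox{and}\qquad\|v\|_r\le C\|h\|_r.
\]
\end{lem}
\begin{proof}
Let $\Delta=\nabla^l\nabla_l$ act on tensors. The operator $1-\Delta$ is invertible. If $(1-\Delta)T=S$, then at a maximum of $|T|^2$ we have $0\ge\langle\Delta T,T\rangle=|T|^2-\langle S,T\rangle$, so $\sup|T|\le\sup|S|$. The interior Schauder estimates in normal charts now give
\begin{equation}\label{eq:schauder}
\|(1-\Delta)^{-1}S\|_r\le C\|S\|_{r-2}.
\end{equation}
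We apply this only to real-valued tensors, so $n$ plays no role.

By the product rule and the identity $\Delta dv=d\Delta v+\operatorname{Ric}(dv)$,
\[
(1-\Delta)\,dv^2=-\mathcal D(\Delta v\cdot dv)+\mathcal Q(v),
\]
where $\mathcal Q(v)$ is a sum of inner products of first and second derivatives of $v$ with controlled coefficients. For $v\in C^2$ this holds in the sense of distributions. Define
\[
X(v)=-(1-\Delta)^{-1}(\Delta v\cdot dv),\qquad Y(v)=dv^2-\mathcal DX(v).
\]
Then $(1-\Delta)Y(v)=\mathcal Q(v)+[\Delta,\mathcal D]X(v)$, and $[\Delta,\mathcal D]$ is a first order operator whose coefficients are given by $\mathrm{Rm}$ and $\nabla\mathrm{Rm}$. By \eqref{eq:schauder}, the quadratic maps $X$ and $Y$ satisfy $\|X(v)\|_r+\|Y(v)\|_r\le C\|v\|_r^2$.

The right inverse $E=L_u^*(L_uL_u^*)^{-1}$ has $\|E\|_r\le C$. Hence, if $\|h\|_r$ is small, the map
\begin{equation}\label{eq:fixed}
v\mapsto E\Big(-X(v),\ \tfrac12\big(Y(v)-h\big)\Big)
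\end{equation}
is a contraction of a ball of constant radius about $0$ in $C^{r,1/2}$. Its fixed point satisfies $\|v\|_r\le C\|h\|_r$, and \eqref{eq:expand} gives $d(u+v)^2=du^2+h$.

To see that $v$ is smooth near a point $x_0$, take a smooth family of diffeomorphisms $\Phi_t$ of $\M$, $t\in\R^k$, such that $\Phi_0$ is the identity and $t\mapsto\Phi_t(x_0)$ is a local diffeomorphism at $0$. Pulling back $g,u,h$ by $\Phi_t$ gives a family of maps \eqref{eq:fixed} that depends smoothly on $t$. For small $t$ they are contractions of a common ball. This ball contains the fixed point $v\circ\Phi_t$, provided that the constant $c$ was chosen small enough. By uniqueness and the implicit function theorem, $t\mapsto v\circ\Phi_t$ is smooth near $0$ with values in $C^{r,1/2}$. Thus $t\mapsto v(\Phi_t(x_0))$ is smooth.
\end{proof}

\subsection{Isometric Immersions with Uniform Bounds}

\begin{lem}\label{lem:generic}
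Let $w:\M\to\R^m$ be controlled, and fix $\theta>0$. In each of the following cases there is a controlled map $w'$ with $|dw'-dw|\le\theta$ and the stated property.
\begin{enumerate}
\item[(i)] If $m\ge2k$ is fixed, then $dw'^2\ge cg$.
\item[(ii)] If $m=q+k$, then $w'$ is uniformly free.
\item[(iii)] If $m=q$, then the map $\R^q\to\operatorname{Sym}^2T^*\M$, $t\mapsto\sum_it_i(dw'_i)^2$, has a controlled right inverse.
\end{enumerate}
\end{lem}
\begin{proof}
In coordinates, each property asks that a matrix formed from the $2$-jet of $w'$ have full rank, with singular values bounded below. Let $\mathcal Z$ be the real algebraic set of $2$-jets at which the rank drops. Its codimension is $m-k+1$ in (i) and $m-q+1$ in (ii). In (iii), the rank drops exactly when a nonzero quadratic form on $\R^k$ vanishes on all $q$ gradients, so the codimension is at least $q-(k(k+1)/2-1)$. In every case it is at least $k+1$. By \cite{Wongkew}, the $\sigma$-neighborhood of $\mathcal Z$ inside a fixed ball therefore has volume at most $C\sigma^{k+1}$ for $\sigma\le1$.

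Take the smooth cutoffs at scale $\rho=r_0/4$ and put $w'=w+\theta'\sum_a\psi_aP_a$. Here $\theta'$ is a small constant, and the $P_a$ are polynomial maps of degree at most $2$ in normal coordinates at $a$, with independent coefficients uniform in $[-1,1]$. Every outcome is controlled and satisfies $|dw'-dw|\le\theta$. Call $a$ bad if at some point of $B(a,\rho)$ the $2$-jet of $w'$, in these coordinates, is within $\sigma$ of $\mathcal Z$.

Fix $x\in B(a,\rho)$ and condition on all the polynomials except $P_a$. Since $\psi_a=1$ near $x$, the jet at $x$ has a bounded density, supported in a fixed ball. The jet is also $C$-Lipschitz in $x$. A union bound over a $\sigma$-net of $B(a,\rho)$ shows that $a$ is bad with probability at most $C\sigma^{-k}\sigma^{k+1}=C\sigma$. Each event shares variables with at most $C$ events. So for a small constant $\sigma$, the local lemma gives an outcome with no bad point. Its jets lie in a fixed compact set disjoint from $\mathcal Z$, on which the singular values are bounded below.
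\end{proof}

\begin{lem}\label{lem:spiral}
Fix $m\ge2k+1$ and $\theta>0$. For every controlled tensor $g'$ with $g/2\le g'\le g$, there is a controlled map $w:\M\to\R^m$ with $|dw^2-g'|\le\theta$.
\end{lem}
\begin{proof}
Lemma \ref{lem:generic}(i), applied to the zero map, gives a controlled $w_0$ with $c_0g\le dw_0^2\le g/4$ for a constant $c_0>0$. In normal charts, $g'-dw_0^2$ takes values in a fixed compact set of positive definite matrices. Near that set one can write $A=\sum_i\beta_i(A)^2l_i^2$ with finitely many linear forms $l_i$ and smooth functions $\beta_i$. Indeed, near any positive definite matrix there is a basis of squares in which the coefficients are positive, and these local expressions are glued by a partition of unity consisting of squares.

Take the smooth cutoffs at scale $\rho=r_0/4$, and multiply the decomposition in the chart at $a$ by $\psi_a^2/\sum_{a'}\psi_{a'}^2$. This expresses $g'-dw_0^2$ as a sum of terms $\alpha^2dl^2$, where $\alpha$ is controlled and vanishes outside some $B(a,2\rho)$, and $l$ is one of the linear forms in the chart at $a$. The terms split into at most $C$ groups, within each of which the balls $B(a,3\rho)$ are disjoint.

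We treat the groups one at a time, starting from $w=w_0$. Suppose that $w$ is controlled and $dw^2\ge c_0g/2$. Since $m-k\ge2$, each ball $B(a,3\rho)$ carries two orthonormal fields $\nu_1,\nu_2$ normal to $w$, obtained by parallel transport in the normal bundle along the rays from $a$. They solve linear differential equations with controlled coefficients, so they are controlled. For all terms of the group simultaneously, replace $w$ by
\[
w+\frac\alpha\omega\big(\nu_1\cos\omega l+\nu_2\sin\omega l\big).
\]
The differential changes by $\alpha(-\nu_1\sin\omega l+\nu_2\cos\omega l)\,dl+O(1/\omega)$. Hence the metric changes by $\alpha^2dl^2+O(1/\omega)$. For each group in turn, take $\omega$ to be a constant so large that the errors add up to at most $\min\{\theta,c_0/2\}$. The hypotheses on $w$ are then preserved, and the final map is as required.
\end{proof}

\begin{lem}\label{lem:immersion}
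There is a smooth, uniformly free, isometric map $u_0:\M\to\R^{n_k}$ with $\|u_0\|_8\le C$.
\end{lem}
\begin{proof}
Choose a controlled $\phi:\M\to\R^q$ with $d\phi^2\le g/2$ and with the property in Lemma \ref{lem:generic}(iii). Lemma \ref{lem:spiral} with $g'=g-d\phi^2$, followed by Lemma \ref{lem:generic}(ii), gives a controlled, uniformly free $z:\M\to\R^{q+k}$ for which $|g-d\phi^2-dz^2|$ is below any prescribed constant. We can thus arrange that
\[
g-d\phi^2-dz^2=\sum_{i=1}^qt_i\,d\phi_i^2,\qquad|t_i|\le\tfrac12,
\]
with controlled $t_i$. Put $\alpha_i=\sqrt{1+t_i}$, and let $y:\M\to\R^{2q}$ have the components $\omega^{-1}\alpha_i\cos\omega\phi_i$ and $\omega^{-1}\alpha_i\sin\omega\phi_i$. Then
\[
dz^2+dy^2=g+\omega^{-2}\sum_id\alpha_i^2.
\]
For a large constant $\omega$, apply Lemma \ref{lem:gunther} to $z$, with $r=8$ and $h=-\omega^{-2}\sum_id\alpha_i^2$. This gives a small $v$ such that $u_0=(z+v,y)$ is isometric. It is uniformly free because $z+v$ is, and it has $q+k+2q=n_k$ components.
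\end{proof}

\subsection{Separating the Sheets}

\begin{lem}\label{lem:separate}
Fix $K\ge1$ and $0<\ell\le r_0$. Let $u:\M\to\R^n$ be $K$-Lipschitz with $\mu(u^{-1}B(y,1))\le K^n$ for all $y$. Let $P$ be a $K$-Lipschitz field of orthogonal projections of $\R^n$ of rank $m$. There is a constant $C_1$ such that, whenever $0<\sigma\le\eta\le1$ and
\begin{equation}\label{eq:sepcond}
C_1^n(\sigma/\eta)^m\sigma^{-2k}\le1,
\end{equation}
there is a controlled $\zeta:\M\to\R^n$ for which $u'=u+\eta P\zeta$ satisfies
\[
|u'(x)-u'(x')|\ge\sigma\qquad\mbox{whenever }d_\M(x,x')\ge\ell.
\]
Neither $C_1$ nor the bounds on $\zeta$ depend on $m$, $\eta$ or $\sigma$.
\end{lem}
\begin{proof}
Take the smooth cutoffs at scale $\rho=\ell/4$, and put $\zeta=\sum_a\psi_a\zeta_a$, where the $\zeta_a$ are independent and uniform in $B^n$. Every outcome is controlled and has $|u'-u|\le C$ and $\Lip(u')\le C$. For $a,a'\in\mathcal N_\rho$, let
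\[
\Omega_{a,a'}=\{(x,x')\in B(a,\rho)\times B(a',\rho):d_\M(x,x')\ge\ell\}.
\]
Call $(a,a')$ bad if $|u'(x)-u'(x')|<\sigma$ for some pair in $\Omega_{a,a'}$.

This can happen only if $|u(a)-u(a')|\le C$, and we discard the other events. For a given $a$, at most $C^n$ points $a'$ remain: the disjoint balls $B(a',\rho/2)$ have measure at least $c$ and are all mapped by $u$ into one ball of radius $C$. The event for $(a,a')$ involves only the variables indexed within $3\rho$ of $a$ or $a'$. It therefore shares variables with at most $C^n$ events.

Choose a $\sigma$-net in $\Omega_{a,a'}$ with at most $C\sigma^{-2k}$ elements. If $(a,a')$ is bad, then $|u'(x)-u'(x')|\le C\sigma$ at some pair of the net. For such a pair, $\psi_a(x)=1$ and $\psi_a(x')=0$. Given the other variables, $P(x)\zeta_a$ must therefore lie in a prescribed ball of radius $C\sigma/\eta$ in the range of $P(x)$. This has probability at most
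\[
\frac{|B^m|\,|B^{n-m}|}{|B^n|}(C\sigma/\eta)^m\le2^{n/2}(C\sigma/\eta)^m,
\]
since $B^m\times B^{n-m}\subset\sqrt2B^n$. Thus $(a,a')$ is bad with probability at most $C^n(\sigma/\eta)^m\sigma^{-2k}$. By \eqref{eq:sepcond}, the local lemma applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unit}]
Using the smooth cutoffs at scale $r_0/4$, put
\[
\tilde G=\sum_a\psi_aG(a)\Big/\sum_a\psi_a.
\]
Since $G$ is $K$-Lipschitz, $|\tilde G-G|\le C$ and $d\tilde G$ is controlled.

\medskip\noindent\emph{The case $\va=0$.} Regard the map $u_0$ of Lemma \ref{lem:immersion} as a map into $\R^n$. For a small constant $\eta_0$, the map $u_0+\eta_0\tilde G$ is uniformly free, its differential is bounded in $\|\cdot\|_7$, and its metric differs from $g$ by at most $C\eta_0$ in $\|\cdot\|_6$. Lemma \ref{lem:gunther} with $r=6$ corrects it to a smooth, uniformly free, isometric map $u_1$ with
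\[
\|du_1\|_5\le C,\qquad|u_1-\eta_0G|\le C.
\]
The constant $\eta_0$ is now fixed. Since $u_1^{-1}B(y,1)\subset G^{-1}B(y/\eta_0,C/\eta_0)$, we have
\begin{equation}\label{eq:sheets}
\mu\big(u_1^{-1}B(y,1)\big)\le C^n\qquad\mbox{for all }y.
\end{equation}
Choose a constant $K_1\ge1+\sup|\nabla^2u_1|$, and put $\ell=\min\{r_0,1/(2K_1)\}$.

Let $P=I-L_{u_1}^*(L_{u_1}L_{u_1}^*)^{-1}L_{u_1}$ be the projection onto the kernel of $L_{u_1}$. It has rank $m=n-q$, and $\|P\|_4\le C$. Let $\zeta$ be any smooth map that satisfies the bounds of Lemma \ref{lem:separate}, and put $H=P\zeta$. Then $\|H\|_4\le C$, $H\cdot du_1=0$ and $H\cdot\nabla^2u_1=0$. By \eqref{eq:expand},
\[
d(u_1+\eta H)^2=g+\eta^2dH^2.
\]
For all $\eta$ below a small constant, Lemma \ref{lem:gunther} with $r=2$ thus gives a smooth isometric map
\[
u=u_1+\eta H+v\qquad\mbox{with}\qquad\|v\|_2\le C_2\eta^2,\quad|\nabla^2u|\le K_1.
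\]
The constant $C_2\ge1$ does not depend on $\eta$ or on the choice of $\zeta$.

We now choose $\zeta$ by Lemma \ref{lem:separate} with $\sigma=3C_2\eta^2$. The left side of \eqref{eq:sepcond} is at most $(3C_1C_2)^n\eta^{m-4k}$. Since $q+4k=n_k-k^2$,
\[
m-4k=n-n_k+k^2\ge n/n_k.
\]
So one small constant $\eta$ gives both $\sigma\le\eta$ and \eqref{eq:sepcond}, for all $n\ge n_k$. With this choice,
\[
|u(x)-u(x')|\ge\sigma-2C_2\eta^2=C_2\eta^2\qquad\mbox{whenever }d_\M(x,x')\ge\ell.
\]
Lemma \ref{lem:criterion} shows that $u$ is an embedding with $\kappa(u)\le C$. Clearly $|u-\eta_0G|\le C$.

\medskip\noindent\emph{The case $\va>0$.} Take $w:\M\to\R^{2k+1}\subset\R^n$ from Lemma \ref{lem:spiral}, with $g'=g$ and $\theta=\va/4$. For a small constant $\eta_0$, the map $u_1=w+\eta_0\tilde G$ is $\frac\va2$-isometric and satisfies \eqref{eq:sheets}. Define $K_1$ and $\ell$ as before. Fix a constant $\eta$ so small that $u=u_1+\eta\zeta$ is $\va$-isometric with $|\nabla^2u|\le K_1$ for every $\zeta$ satisfying the bounds of Lemma \ref{lem:separate}. We apply that lemma with $P=I$ and $m=n$. Since $n-2k\ge n/(2k+1)$, condition \eqref{eq:sepcond} holds for a small constant $\sigma$. Lemma \ref{lem:criterion} again completes the proof.
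\end{proof}

\section{Examples}\label{sec:ex}

We finally show that the bound $V^{1/(n-k)}$ is attained even when the image is not confined to a ball. We use the familiar fact that a spectral gap forces Lipschitz maps to concentrate.

\begin{thm}\label{thm:example}
For every $k\ge2$ there are closed $k$-manifolds $\M$ with common geometry bounds and arbitrarily large volume $V$ for which the following hold, with constants depending only on $k$.
\begin{enumerate}
\item[(i)] $\M$ embeds isometrically in $\R^d$, $d=\lceil\log V\rceil$, with condition number at most $C$.
\item[(ii)] For every $n\ge2k+1$, every $\frac12$-isometric embedding $u:\M\to\R^n$ has $1+\kappa(u)\ge cV^{1/(n-k)}$.
\item[(iii)] For every $n\ge n_k$, we have $cV^{1/(n-k)}\le1+\kappa_n(\M)\le CV^{1/(n-k)}$.
\end{enumerate}
\end{thm}
\begin{proof}
A closed hyperbolic surface has finite covers of arbitrarily large degree whose first nonzero Laplace eigenvalue $\lambda_1$ is bounded away from zero \cite{Brooks}. Let $\M$ be the product of such a cover with a fixed flat torus of dimension $k-2$. These manifolds cover one fixed manifold, so they have common geometry bounds, and they satisfy $\lambda_1(\M)\ge c$.

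If $F:\M\to\R^n$ is $1$-Lipschitz with mean $\bar F$, then $\sum_i|dF_i|^2\le k$ almost everywhere. The Poincar\'e inequality gives
\[
\int_\M|F-\bar F|^2\,d\mu\le kV/\lambda_1.
\]
At least half of the measure is thus mapped into a ball of radius $\sqrt{2k/\lambda_1}$, which is covered by $C^n$ unit balls. Hence $\Gamma_n(\M)\ge C^{-n}V$. Now (ii) follows from \eqref{eq:lower}, and (iii) follows from Theorem \ref{thm:main}. For large $V$ we have $d\ge n_k$ and $V^{1/(d-k)}\le e^2$, so (iii) implies (i).
\end{proof}

\begin{rem}
Regard these manifolds as the submanifolds of $\R^d$ given by (i). Moving them isometrically to Nash's dimension $n_k$ raises the best condition number from $O(1)$ to the order $V^{2/(3k(k+3))}$. The condition number stays bounded only if $n\ge c\log V$. For fixed $k$, this is the order of the dimension to which they are projected in \cite{BW,CLSW}.
\end{rem}

\begin{rem}
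Some logarithmic factor is necessary in Theorem \ref{thm:growth}. For the surfaces above, $\mu(B(x,R))\le\min\{V,\pi e^R\}$. For each fixed $n$ this gives $\gamma_n=O(V/\log^nV)$, whereas $\Gamma_n$ is of order $V$.
\end{rem}

\begin{rem}
Smooth isometric embeddings exist already in dimension $k^2/2+O(k)$ \cite{Gromov}. For $2k+1\le n<n_k$ our lower bound still applies to them, but we have matched it only by almost isometric embeddings.
\end{rem}

\end{document}
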